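# A Least Squares Proof of the Scalarization Theorem for Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konnov's scalarization theorem concerns vector variational inequalities ordered by $R^m_+$ whose cost mapping is a product of mappings with nonempty, convex, weakly* compact values. It states that weak and strong solutions coincide and are exactly the solutions of one scalar set-valued variational inequality. We prove this theorem in full by minimizing one finite sum of squares. No minimax, separation or fixed point theorem is used. Known results on gap functions and matrix games are recovered as applications.

**Mathematics Subject Classifications (2020).** 49J40, 49J35, 90C29.

**Key words:** Gap functions, least squares, scalarization, vector variational inequalities, weak and strong solutions.

## 1. Introduction

A set-valued variational inequality has two natural notions of solution, according to whether the element chosen from the cost mapping may depend on the test point. Konnov [9, Theorem 1] showed that, for vector problems ordered by $R^m_+$ with nonempty, convex, weakly* compact component sets, both notions reduce to the same scalar problem. The difficulty lies in one exchange of quantifiers, which [9] obtains by citing Kneser's minimax theorem [7].

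A complete proof along those lines must therefore include a proof of a minimax theorem, and several short ones are known. Borwein and Zhuang [2] rely on a separation theorem. Komiya [8] combines connectedness with induction. The inductive proof of Loomis [10] (see also [12]) and the elimination proof of Voorneveld [13] treat matrices, so a passage to general convex sets must be added. Closest to our argument is the method of Nikaidô [11], recently simplified by Calder [4], which uses the squared positive parts of Brown and von Neumann [3]. In Calder's version, one minimizes an integral of such squares over a product of two finite-dimensional convex bodies, differentiates at the minimizer, and integrates again to exploit a skew-symmetry.

We show that the scalarization theorem needs less than any of these routes. It is enough to minimize a finite sum of squared violations over the cost set alone and to test the weak inequality at one point, the average of the test points weighted by their violations. A single chain of inequalities then finishes the proof, with no induction, integration or auxiliary saddle point theorem. The least squares device is classical, and we claim only this shorter arrangement of it; further sources are given in Remark 2. Section 2 contains the proof and Section 3 two applications.

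## 2. A Least Squares Approach

Let $X$ be a real Banach space, let $X'$ be its dual with the weak* topology, and let $K\subseteq X$ be nonempty and convex. Given mappings $T_i:K\to 2^{X'}$, $i=1,\dots,m$, put $T(x)=\prod_{i=1}^m T_i(x)$. An element $t=(t_1,\dots,t_m)$ of $T(x)$ acts on $z\in X$ by
$$t(z)=(\langle t_1,z\rangle,\dots,\langle t_m,z\rangle).$$

We number the problems as in [9]. A point $x^*\in K$ is a *weak solution* of the vector variational inequality if
$$\forall y\in K\quad \exists t\in T(x^*):\quad t(y-x^*)\notin-\operatorname{int}R^m_+, \tag{1}$$
and a *strong solution* if
$$\exists t\in T(x^*)\quad \forall y\in K:\quad t(y-x^*)\notin-\operatorname{int}R^m_+. \tag{2}$$
In both cases, the last condition means that $\langle t_i,y-x^*\rangle\geqslant0$ for at least one $i$. The mapping
$$F(x)=\operatorname{conv}\bigcup_{i=1}^m T_i(x) \tag{3}$$
defines two scalar problems: find $x^*\in K$ with
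$$\forall y\in K\quad \exists f\in F(x^*):\quad \langle f,y-x^*\rangle\geqslant0, \tag{4}$$
or with
$$\exists f\in F(x^*)\quad \forall y\in K:\quad \langle f,y-x^*\rangle\geqslant0. \tag{5}$$

We write $r_+=\max\{r,0\}$. Note that $r\leqslant s$ implies $(r_+)^2\leqslant s^2$.

**THEOREM 1** (Konnov [9]). *Let the sets $T_i(x)$, $x\in K$, $i=1,\dots,m$, be nonempty, convex and weakly\* compact. Then problems* (1), (2), (4) *and* (5) *have the same solutions.*

*Proof.* Fix $x^*\in K$ and let $\Delta$ be the unit simplex in $R^m$. Since each $T_i(x^*)$ is nonempty and convex, grouping the terms of a convex combination gives
$$F(x^*)=\Big\{\sum_{i=1}^m\lambda_it_i\ \Big|\ \lambda\in\Delta,\ t\in T(x^*)\Big\}. \tag{6}$$
Thus the nonempty convex set $F(x^*)$ is compact, being a continuous image of $\Delta\times T(x^*)$.

(5) $\Rightarrow$ (2) $\Rightarrow$ (1) $\Rightarrow$ (4). If $f=\sum_i\lambda_it_i$ satisfies (5), then $t$ satisfies (2), because a convex combination of negative numbers is negative. The second implication is immediate, and the third holds because $T_i(x^*)\subseteq F(x^*)$ for every $i$.

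(4) $\Rightarrow$ (5). Suppose that (4) holds and (5) fails. Then the open sets $\{h\in X'\mid\langle h,x^*-y\rangle>0\}$, $y\in K$, cover $F(x^*)$. Let $y_1,\dots,y_n$ give a finite subcover. The continuous function
$$\Phi(h)=\sum_{j=1}^n\big(\langle h,x^*-y_j\rangle_+\big)^2,\qquad h\in X',$$
is then positive on $F(x^*)$. Let $g$ minimize it on $F(x^*)$ and put $a_j=\langle g,x^*-y_j\rangle_+$, so that $\sum_j a_j^2=\Phi(g)>0$.

Apply (4) at the point $y=\sum_j a_jy_j\big/\sum_j a_j\in K$. This gives $f\in F(x^*)$ such that
$$\sum_j a_jb_j\leqslant0,\qquad\text{where } b_j=\langle f,x^*-y_j\rangle. \tag{7}$$
For every $\varepsilon>0$ we have
$$(1+\varepsilon)^2\,\Phi(g)\ \leqslant\ \Phi(g+\varepsilon f)\ \leqslant\ \sum_j(a_j+\varepsilon b_j)^2\ \leqslant\ \Phi(g)+\varepsilon^2\sum_j b_j^2. \tag{8}$$
The first inequality holds because $(g+\varepsilon f)/(1+\varepsilon)\in F(x^*)$ and $\Phi$ is positively homogeneous of degree two. The second follows from $\langle g+\varepsilon f,x^*-y_j\rangle\leqslant a_j+\varepsilon b_j$, and the third from (7). Hence $2\Phi(g)\leqslant\varepsilon\sum_j b_j^2$ for all $\varepsilon>0$, which contradicts $\Phi(g)>0$. $\square$

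**REMARK 1.** In [9] the set $K$ is also assumed to be closed. The proof above uses neither this assumption nor the norm of $X$, and it uses the hypotheses on $T_i$ only at $x^*$.

**REMARK 2.** The link between least squares and theorems of the alternative for finite linear systems is well known; see Dax [6] and Contesse, Hiriart-Urruty and Penot [5]. Responding to the current vector of violations, as in (7), is the idea behind Blackwell's approachability theorem [1]. Geometrically, $(a_1,\dots,a_n)$ is the point of least norm in
$$\big\{(\langle h,x^*-y_j\rangle)_{j=1}^n\mid h\in F(x^*)\big\}+R^n_+,$$
so (8) is a variant of the usual nearest point estimate. A proof by strict separation would introduce this set, check that it is closed and convex, establish a separating hyperplane, and show that its normal is nonnegative. Here the minimum is taken on the compact set $F(x^*)$ itself, and the weights are nonnegative by definition.

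## 3. Applications to Gap Functions and Matrix Games

The two results in this section are known consequences of the minimax theorem. We derive them from Theorem 1 alone.

We begin with the **gap function** used in [9],
$$\varphi(x)=\inf_{f\in F(x)}\ \sup_{y\in K}\ \langle f,x-y\rangle,\qquad x\in K.$$

**PROPOSITION 1.** *Under the assumptions of Theorem* 1*, this infimum is attained for each $x\in K$, and*
$$\varphi(x)=\sup_{y\in K}\ \min_{1\leqslant i\leqslant m}\ \min_{t_i\in T_i(x)}\langle t_i,x-y\rangle\in[0,+\infty]. \tag{9}$$
*In particular, $\varphi(x)=0$ if and only if $x$ solves* (1).

*Proof.* Let $\gamma$ be the supremum in (9). Taking $y=x$ gives $\gamma\geqslant0$. By (6), every $f\in F(x)$ satisfies $\sup_{y\in K}\langle f,x-y\rangle\geqslant\gamma$. It remains to find an $f$ with the opposite inequality when $\gamma$ is finite.

In $X\times R$, consider the convex set
$$\widetilde K=\{s(y-x,1)\mid s\geqslant0,\ y\in K\}$$
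and the constant mappings with values $T_i(x)\times\{\gamma\}$. For each $y\in K$ there are $i$ and $t_i\in T_i(x)$ with $\langle t_i,y-x\rangle+\gamma\geqslant0$, so the origin solves (1) for these data. By Theorem 1 it solves (5). Thus some $f\in F(x)$ satisfies $\langle f,x-y\rangle\leqslant\gamma$ for all $y\in K$, as required. Finally, $\gamma=0$ is a restatement of (1) at $x$. $\square$

We turn to **matrix games**, for which Theorem 1 reduces to Ville's theorem of the alternative.

**PROPOSITION 2.** *Let $A$ be a real $m\times n$ matrix. If $Ay$ has a nonnegative coordinate for every $y\in R^n_+$, then $A^{\top}\lambda\in R^n_+$ for some $\lambda\in\Delta$.*

*Proof.* Take $X=R^n$, $K=R^n_+$ and $x^*=0$, and let $T_i(x)$ consist of the $i$th row of $A$. The hypothesis is (1) and the conclusion is (5). $\square$

Ville's theorem gives von Neumann's minimax theorem after a constant is subtracted from the payoffs; see [12, Proposition 4]. Every self-contained proof of Theorem 1 must therefore do the work of a minimax theorem. In Section 2, that work is done by (7) and (8).
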